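\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{How Close Neural Network Field Theory Can Come to Reflection Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Harvey showed that in $d\ge2$ an ensemble of functions with a finite, continuous, Euclidean-invariant and reflection-positive two-point function is trivial. We remove rotation invariance from this theorem and replace exact reflection positivity by an optimal inequality. The defect $\delta\in[0,1]$ of a mirror measures how strongly an observable can be anticorrelated with its mirror image. For a non-constant stationary field of Sobolev regularity $\sigma$, and $d$ independent mirrors that do not split into two mutually perpendicular families, we prove that either some defect equals one or $\sum_j\arccos\delta_j<\pi(1-\sigma)$. Finite variance at a point therefore forces a defect above $\cos(\pi/d)$, and explicit cosine networks show that this constant is the best possible in every dimension. With rotation invariance and $d\ge3$, the defect of a finite-variance ensemble is always maximal. We determine exactly which sets of mirrors force triviality. Using bounded observables, we also extend the obstruction to measurable tensor fields of any spin, with no moment or continuity assumption.}

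\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}

In Neural Network Field Theory (NN-FT), an architecture $f_\theta:\R^d\to\R$ and a distribution for its parameters $\theta$ take the place of a Euclidean path integral~\cite{HMS,Halverson,Demirtas}. Correlators are averages over parameters, starting with
\begin{equation}
    S_2(x,y)=\E\big[f_\theta(x)f_\theta(y)\big].
\end{equation}
To describe a quantum theory they must be reflection positive~\cite{OS,GJ}, meaning that an observable on one side of a hyperplane is never negatively correlated with its mirror image.

Harvey~\cite[Theorem 2.1]{Harvey} proved that this conflicts with the regularity of an ordinary network. If $d\ge2$ and $S_2$ is finite, continuous, Euclidean invariant and reflection positive, then it is constant. He identified two ways around the theorem, infinite variance and broken rotation invariance, and asked whether higher spin gives a third. Relatedly, Ferko, Hackett and Halverson~\cite{FHH} ask whether a finite network can have as much reflection positivity as a lattice theory. The theorem also says nothing about the size of the violation, which one might hope to reduce by a good choice of architecture.

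This paper determines how small the violation can be. We measure it by a defect $\delta\in[0,1]$, normalised by the variance of the observable, and bound it from below with no symmetry assumed beyond translations. Table~\ref{tab:bounds} lists the results for ensembles of finite variance. None of the new bounds can be improved.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symmetry assumed} & $d=2$ & $d\ge3$\\
\midrule
Euclidean (Harvey~\cite{Harvey}) & $\delta>0$ & $\delta>0$\\
Euclidean (Theorem~\ref{thm:iso}) & $\delta>\sin\pi\sigma$ for $\sigma<\frac12$, else $\delta=1$ & $\delta=1$\\
Translations (Theorem~\ref{thm:main}) & $\max_j\delta_j>\sin\frac{\pi\sigma}{2}$ & $\max_j\delta_j>\cos\frac{\pi(1-\sigma)}{d}$\\
\bottomrule
\end{tabular}
\caption{The defect of a non-constant ensemble of regularity $0\le\sigma<1$. The case $\sigma=0$ asks only for a finite and continuous two-point function. In the last row the maximum is over any $d$ linked mirrors, as defined in Section~\ref{sec:obs}.}
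\label{tab:bounds}
\end{table}

Several other obstructions are known. The non-existence of quantum fields at a point goes back to Wightman~\cite{Wightman}. Ferko and Mutchler~\cite{FM} discuss the coincident-point divergence through the K\"all\'en--Lehmann representation. They exhibit finite networks of infinite variance with reflection-positive two-point functions, and exclude a broad class of finite networks when clustering is also assumed. Hashimoto et al.~\cite{Hashimoto} exclude full reflection positivity for non-constant stationary finite networks in one dimension, for many common activations. Bailleul et al.~\cite{Bailleul} show that a spectral cut-off destroys the reflection positivity of the free field. These results use the full spacetime symmetry or a particular class of models. To our knowledge, none gives a model-independent lower bound on the violation.

The closest work without rotation invariance concerns lattice models. Aizenman and Duminil-Copin~\cite[Section 5.3]{ADC} use exact reflection positivity to compare the momentum-space two-point function along axes and diagonals, and we borrow their idea of travelling through momentum space along mirror normals. Qiu~\cite{Qiu} proves that exact positivity across the axis and diagonal mirrors of $\mathbb Z^3$ makes scaling limits of two-point functions rotation invariant. The case of exact positivity across cubic mirrors in Corollary~\ref{cor:nogo} is to be expected from these works. Both rest on a spectral representation, which is unavailable when $\delta>0$. We work instead with analytic functions of bounded argument, a device familiar from the Helson--Szeg\H{o} theorem~\cite{HS} and from sharp estimates for the Hilbert transform~\cite{Pichorides}.

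Section~\ref{sec:obs} states the inequality and Section~\ref{sec:cons} draws its consequences. Section~\ref{sec:sharp} gives the ensembles that show it is optimal, Section~\ref{sec:escapes} revisits the two escapes of~\cite{Harvey}, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{The Obstruction}
\label{sec:obs}

Let $d\ge2$, and let $f$ be a real random field on $\R^d$ whose smeared values $f(\varphi)$ have finite second moments and depend continuously, in mean square, on the Schwartz function $\varphi$. We call $f$ \emph{stationary} if its two-point function is translation invariant. The Bochner--Schwartz theorem then provides a positive tempered measure $\nu$ with
\begin{equation}
    \E\big[\overline{f(\psi)}f(\varphi)\big]=\int\overline{\hat\psi(p)}\,\hat\varphi(p)\,d\nu(p),
    \qquad \hat\varphi(p)=\int e^{ip\cdot x}\varphi(x)\,d^dx .
\end{equation}
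We say that $f$ has \emph{regularity} $\sigma\in\R$ if
\begin{equation}
    \int(1+|p|^2)^{\sigma}\,d\nu(p)<\infty .
    \label{eq:reg}
\end{equation}
By a \emph{pointwise ensemble} we mean an ensemble of functions with finite and continuous $S_2$, which combines requirements (R1) and (R3) of~\cite{Harvey}. A stationary pointwise ensemble has $\nu(\R^d)=S_2(0,0)$, and so has regularity $0$. The field is \emph{constant along} a subspace $V$ if $\nu$ is concentrated on $V^\perp$. For a pointwise ensemble this is equivalent to $f(x+v)=f(x)$ almost surely, for each $x\in\R^d$ and $v\in V$.

A \emph{mirror} is a hyperplane through the origin, labelled by a unit normal $n$, with reflection $\Theta_nx=x-2(x\cdot n)n$. Consider observables $u=f(\varphi)$, where $\varphi$ is a real Schwartz function vanishing on $\{x\cdot n\le0\}$, and write $\Theta_nu=f(\varphi\circ\Theta_n)$. The \emph{defect} $\delta(n)$ is the smallest $\delta\ge0$ such that
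\begin{equation}
    \E\big[(\Theta_nu)\,u\big]\;\ge\;-\frac{\delta}{2}\Big(\E[u^2]+\E\big[(\Theta_nu)^2\big]\Big)
    \qquad\text{for all such }u.
    \label{eq:defect}
\end{equation}
Two-point reflection positivity gives $\delta(n)=0$, and every field has $\delta(n)\le1$. If $f$ has mean zero and $\delta(n)>\delta_0\ge0$, then some observable has correlation coefficient below $-\delta_0$ with its mirror image.

For a pointwise ensemble we may equally use finite sums $u=\sum_ac_af(x_a)$ with $x_a\cdot n>0$, since these and the smeared observables approximate each other in mean square, along with their reflections. When the ensemble is symmetric under $\Theta_n$, our defect is the supremum of the eigenvalue defect of~\cite{Harvey} over orthonormal families of such sums. Some normalisation is needed, because that eigenvalue changes when the observables are rescaled.

Two mirrors are \emph{oblique} if they are neither parallel nor perpendicular. We call $n_1,\dots,n_r$ \emph{linked} if they are linearly independent and the graph joining the oblique pairs is connected. Any two oblique mirrors are linked, as are the simple roots of any irreducible finite reflection group. The next theorem is proved in Appendix~\ref{app:main}.

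\begin{theorem}
\label{thm:main}
Let $f$ be a real field on $\R^d$ and let $n_1,\dots,n_r$ be unit vectors with span $V$. Suppose that
\begin{itemize}
  \item[\rm (H1)] $f$ is stationary and has regularity $\sigma\in\R$.
  \item[\rm (H2)] The mirrors $n_1,\dots,n_r$ are linked.
  \item[\rm (H3)] $f$ is not constant along $V$.
\end{itemize}
Then either $\delta(n_j)=1$ for some $j$, or
\begin{equation}
    \sum_{j=1}^r\arccos\delta(n_j)\;<\;\pi(1-\sigma).
    \label{eq:main}
\end{equation}
\end{theorem}

The bound does not depend on the angles between the mirrors, and $f$ need not be symmetric under any of them. Setting $\sigma=0$, with $r=2$ or $r=d$, gives the following.

\begin{corollary}
\label{cor:nogo}
Let $f$ be a stationary pointwise ensemble in $d\ge2$.
\begin{itemize}
  \item[\rm (i)] If its two-point function is reflection positive across two oblique mirrors, then $f$ is constant along the plane spanned by their normals.
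  \item[\rm (ii)] If its two-point function is not constant, then among any $d$ linked mirrors there is one with $\delta>\cos(\pi/d)$.
\end{itemize}
\end{corollary}

Harvey's theorem is a special case, because Euclidean invariance carries reflection positivity from one mirror to all of them. With rotation invariance every mirror has the same defect, and we can say more.

\begin{theorem}
\label{thm:iso}
Let $f$ have regularity $\sigma$ and a non-constant, Euclidean-invariant two-point function. Then either $\delta=1$ or
\begin{equation}
    \arccos\delta\;<\;\pi\Big(\frac{3-d}{2}-\sigma\Big).
    \label{eq:iso}
\end{equation}
In particular, $\delta=1$ for every such pointwise ensemble in $d\ge3$. These statements remain true if \eqref{eq:defect} is restricted to test functions whose momenta parallel to the mirror lie in a prescribed ball about the origin, however small.
\end{theorem}

\section{Consequences of the Obstruction}
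\label{sec:cons}

\subsection{Exact positivity: which mirrors force triviality}
\label{sec:class}

Let $\mathcal N$ be any set of mirrors, and let $V_{\mathcal N}$ be the span of those normals that are oblique to another member of $\mathcal N$. By Corollary~\ref{cor:nogo}(i), a stationary pointwise ensemble that is reflection positive across all of $\mathcal N$ is constant along $V_{\mathcal N}$.

No further direction is forced. Each remaining mirror is perpendicular to every other member of $\mathcal N$, so the remaining normals extend to an orthonormal basis $v_1,\dots,v_s$ of $V_{\mathcal N}^\perp$. Following~\cite{Harvey}, take the product kernel
\[
    S_2(x,y)=\prod_{i=1}^{s}e^{-|(x-y)\cdot v_i|}.
\]
It is reflection positive across each $v_i$, since the $i$th factor of $S_2(\Theta_{v_i}x,y)$ splits as $e^{-x\cdot v_i}e^{-y\cdot v_i}$. It is also reflection positive across any $n\in V_{\mathcal N}$, since then $S_2(\Theta_nx,y)=S_2(x,y)$. It varies along every direction outside $V_{\mathcal N}$. Therefore \emph{reflection positivity across $\mathcal N$ forces triviality if and only if $V_{\mathcal N}=\R^d$.}

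\subsection{The lattice: axes and diagonals}

Nearest-neighbour ferromagnets on the hypercubic lattice are reflection positive across diagonal hyperplanes as well as coordinate ones~\cite{ADC,Qiu}. These include the linked family
\[
    e_1,\quad\frac{e_1-e_2}{\sqrt2},\quad\dots,\quad\frac{e_{d-1}-e_d}{\sqrt2}.
\]
No non-trivial stationary pointwise ensemble can match this, at any width or depth. For this class, and with the diagonal mirrors counted, the question of~\cite{FHH} has a negative answer. If positivity across the coordinate hyperplanes is kept exact, \eqref{eq:main} forces some diagonal mirror to have
\begin{equation}
    \delta>\cos\frac{\pi}{2(d-1)},
    \label{eq:diag}
\end{equation}
which is $\sqrt3/2$ in four dimensions. The lattice itself avoids the theorem because it has only discrete translations.

\subsection{The limit: a unitarity bound without rotations}

Theorem~\ref{thm:main} also covers distribution-valued infinite width limits. A non-constant stationary field that is reflection positive across $d$ linked mirrors can only have regularity $\sigma<1-d/2$, which is the range of the free field. If $\nu(|p|\le R)=O(R^{2\Delta})$ with $\Delta\ge0$, as for a field of scaling dimension $\Delta$, then $f$ has every regularity below $-\Delta$. When no defect equals one we obtain
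\begin{equation}
    \Delta\;\ge\;\frac1\pi\sum_{j=1}^d\arccos\delta(n_j)-1 .
\end{equation}
At zero defect this is the scalar unitarity bound $\Delta\ge(d-2)/2$.

\subsection{Effective theories: where the defect lives}

In $d\ge3$, a non-trivial Euclidean-invariant pointwise ensemble has $\delta=1$ whatever its width $N$ and cut-off $\Lambda$. Restricting to low spatial momenta does not change this. The violation may nevertheless be confined to short Euclidean times. For example, convolve the free field with a smooth radial bump of radius $1/\Lambda$. Observables further than $1/\Lambda$ from the mirror are then half-space observables of the free field, and so are reflection positive. Our results are therefore compatible with the effective interpretation of NN-FT in~\cite{Harvey}, provided that it limits the resolution in Euclidean time.

\section{Optimality}
\label{sec:sharp}

Any even, non-negative, integrable $w\ne0$ is the momentum-space two-point function of a cosine network~\cite{Halverson,Harvey},
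\begin{equation}
    f(x)=\sqrt{\frac{2\|w\|_1}{N}}\sum_{i=1}^N\cos\big(p^{(i)}\cdot x+b_i\big),
    \qquad p^{(i)}\sim\frac{w}{\|w\|_1},\quad b_i\sim\mathrm U[0,2\pi],
    \label{eq:cosnet}
\end{equation}
with independent parameters and any width $N$. A bounded density that is not integrable is realised by a distribution-valued Gaussian field. It therefore suffices to exhibit densities $d\nu=w\,d^dp$. The following is proved in Appendix~\ref{app:sharp}.

\begin{theorem}
\label{thm:sharp}
Let $\alpha,\alpha_1,\alpha_2\in(0,\frac12]$, and put $\beta=\frac12-\alpha$ and $\beta_i=\frac12-\alpha_i$.
\begin{itemize}
\item[\rm (a)] Identify $\R^d$ with the hyperplane $p_0+\dots+p_d=0$ in $\R^{d+1}$. The density
\[
    w(p)=(1+|p|^2)^{\beta-1}\prod_{i=0}^d(1+p_i^2)^{-\beta}
\]
has defect $\cos\pi\alpha$ across each mirror $p_i=p_j$. It has regularity $\sigma$ whenever $d\alpha<1-\sigma$.
\item[\rm (b)] In $d=2$, the density
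\[
    w(p)=(1+|p|^2)^{\beta_1+\beta_2-1}\prod_{\pm}\big(1+(p_1\pm p_2)^2\big)^{-\beta_1}\prod_{i=1,2}(1+p_i^2)^{-\beta_2}
\]
has defect $\cos\pi\alpha_1$ across the axes and $\cos\pi\alpha_2$ across the diagonals. It has regularity $\sigma$ whenever $\alpha_1+\alpha_2<1-\sigma$.
\item[\rm (c)] The density $w(p)=(1+|p|^2)^{-1-\beta}$ has defect $\cos\pi\alpha$ across every mirror. It has regularity $\sigma$ whenever $\alpha<\frac{3-d}{2}-\sigma$.
\end{itemize}
\end{theorem}

The mirrors in (a) are those of a regular simplex, and the $d$ mirrors $p_{j-1}=p_j$ are linked. Every common defect below one that \eqref{eq:main} allows is thus attained, for every $d$ and $\sigma$. In particular, as $\alpha\uparrow1/d$ we obtain cosine networks of finite variance whose defects decrease to $\cos(\pi/d)$. Part (b) attains every allowed pair of defects for the square, and part (c) attains every defect allowed by \eqref{eq:iso}.

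\section{The Two Escapes}
\label{sec:escapes}

\subsection{Escape one: heavy tails, and also spin}

A network with heavy-tailed parameters may have no two-point function, but its bounded observables always have correlators. Let $f$ take values in $\R^m$, and let each reflection act on these values by a Borel involution $\tau_n$. For a scalar $\tau_n$ is the identity, and for a tensor field in a representation $D$ of $O(d)$ it is $D(\Theta_n)$. Define $\bar\delta(n)$ by \eqref{eq:defect}, now using the finite sums
\begin{equation}
    u=\sum_a\phi_a\big(f(x_a)\big),\qquad
    \Theta_nu=\sum_a\phi_a\big(\tau_nf(\Theta_nx_a)\big),
    \label{eq:bounded}
\end{equation}
where $x_a\cdot n>0$ and the $\phi_a$ are bounded real Borel functions. A reflection-positive measure has $\bar\delta(n)=0$. Appendix~\ref{app:bounded} proves the following.

\begin{theorem}
\label{thm:bounded}
Let $f_\theta(x)\in\R^m$ be jointly measurable in $(\theta,x)$, and suppose that the law of $(f(x),f(y))$ depends only on $x-y$. Let $n_1,\dots,n_r$ be linked, with $r\ge2$ and span $V$. Then either $f(x+v)=f(x)$ almost surely for each $x\in\R^d$ and $v\in V$, or
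\[
    \max_j\bar\delta(n_j)>\cos(\pi/r).
\]
If moreover $d\ge3$ and $f$ is a tensor field with $O(d)$-covariant law, then either $f(x)=f(y)$ almost surely for each $x,y$, or $\bar\delta(n)=1$ for every $n$.
\end{theorem}

Neither heavy tails nor tensor indices therefore produce a non-trivial, Euclidean-covariant, reflection-positive ensemble of functions. The first escape requires fields that have no values at points. Measurability cannot be dropped, since independent and identically distributed values at distinct points are Euclidean invariant and reflection positive.

\subsection{Escape two: perpendicular mirrors}

By Section~\ref{sec:class}, a stationary pointwise ensemble that varies in every direction can be reflection positive only across mutually perpendicular mirrors. Harvey asked whether a conventional architecture of this kind can have a length parameter that controls its anisotropy. For the free field it can. Given a mass $m_0>0$ and a length $a>0$, set
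\begin{equation}
    w_a(p)=\bigg[m_0^2+\frac1{a^2}\Big(\prod_{i=1}^d(1+a^2p_i^2)-1\Big)\bigg]^{-1}.
\end{equation}
The bracket is at least $\min(m_0^2,a^{-2})\prod_i(1+a^2p_i^2)$, so $w_a$ is integrable and defines a network \eqref{eq:cosnet}. As a function of any one $p_i$, it is a positive multiple of $(p_i^2+E^2)^{-1}$ with $E>0$. The two-point function is therefore reflection positive across the coordinate hyperplanes at every width, and so is the full Gaussian measure at infinite width~\cite[Theorem 6.2.2]{GJ}. Moreover,
\[
    0\le\frac1{|p|^2+m_0^2}-w_a(p)\le a^2\qquad\text{for all }p .
\]
The upper bound is immediate for $a|p|\ge1$. For $a|p|\le1$ it follows because the bracket exceeds $|p|^2+m_0^2$ by at most $a^{-2}(e^{a^2|p|^2}-1-a^2|p|^2)\le a^2|p|^4$. Rotation invariance is restored as $a\to0$, although the diagonal defect obeys \eqref{eq:diag} for every $a>0$.

\section{Conclusion}
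\label{sec:conc}

The obstruction of~\cite{Harvey} needs only translation invariance and enough oblique mirrors. It is the zero-defect case of the optimal inequality \eqref{eq:main}, which trades the regularity of a field against its failure to be reflection positive. In two dimensions a rough pointwise ensemble can have an arbitrarily small defect. In higher dimensions some defect exceeds $\cos(\pi/d)$, and with rotation invariance it equals one. For ensembles of functions the same bounds hold on bounded observables, without moments and for any tensor spin.

We have shown optimality for the mirrors of the simplex and the square, and for the full rotation group. The best constant for other particular systems, such as the hypercubic mirrors in $d\ge3$, remains open, as does the best constant for the bounded observables \eqref{eq:bounded}.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:iso}}
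\label{app:main}

Assume that every $\delta(n_j)<1$, and write $\delta(n_j)=\cos\pi\alpha_j$ with $\alpha_j\in(0,\frac12]$. In outline, the first mirror forces $\nu$ to place mass at least of order $R^{2\alpha_1-2}$ at distance $R$ along its normal. Each further mirror spreads this mass into a new direction and multiplies it by $R^{2\alpha_j}$. We then compare the result with \eqref{eq:reg}. Throughout, $C,c_1,c_2$ denote positive constants independent of $R$.

In Steps 1 and 2 we fix one mirror $n$, with defect $\delta=\cos\pi\alpha$ and $0<\alpha\le\frac12$. Write $p=\omega n+k$ with $k\in n^\perp$. For a bounded Borel set $B\subset n^\perp$, define a measure on $\R$ by
\[
    \lambda_B(I)=\nu\big(\{\omega\in I,\ k\in B\}\big).
\]
Since $\nu$ is tempered, we can fix an integer $M\ge1$ such that $(1+|\omega|)^{2-4M}$ is integrable against every $\lambda_B$.

\paragraph{Step 1: analytic test functions.}
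Let $F$ be holomorphic in the upper half-plane and continuous on its closure, with $\overline{F(-\bar z)}=F(z)$ and $F(z)=O\big((1+|z|)^{1-2M}\big)$ there. We claim that
\begin{equation}
    \int\big(\re F(\omega)^2+\delta\,|F(\omega)|^2\big)\,d\lambda_B(\omega)\ge0 .
    \label{eq:oned}
\end{equation}

Adding \eqref{eq:defect} for the real and imaginary parts of a complex test function $\varphi$ gives
\begin{equation}
    \int\Big(\re\overline{\hat\varphi(\Theta_np)}\hat\varphi(p)+\frac\delta2\big(|\hat\varphi(p)|^2+|\hat\varphi(\Theta_np)|^2\big)\Big)\,d\nu(p)\ge0 .
    \label{eq:complex}
\end{equation}
Choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. For $0<\epsilon<1$ put $F_\epsilon(z)=F(z+i\epsilon)\hat\chi(\epsilon z)$. By the Cauchy estimates, $F_\epsilon$ is a Schwartz function on $\R$. It decays faster than any power in the closed upper half-plane, so closing the contour shows that its inverse Fourier transform vanishes on $(-\infty,0]$. We may therefore take $\hat\varphi(p)=F_\epsilon(\omega)\zeta(k)$ with $\zeta\in C_c^\infty(n^\perp)$. As $\overline{F_\epsilon(-\omega)}=F_\epsilon(\omega)$, inequality \eqref{eq:complex} becomes
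\[
    \int\big(\re F_\epsilon(\omega)^2+\delta|F_\epsilon(\omega)|^2\big)\,|\zeta(k)|^2\,d\nu\ge0 .
\]

Fix any bounded open $U\supset B$ in $n^\perp$. The projection of $|F_\epsilon|^2\nu$ to $n^\perp$ is finite on $U$, so we can let $\zeta\in C_c^\infty(U)$ tend to $\mathbf 1_B$ in $L^2$ of this measure. This gives \eqref{eq:oned} for $F_\epsilon$. Finally $F_\epsilon\to F$ pointwise, and $F_\epsilon(\omega)=O\big((1+|\omega|)^{1-2M}\big)$ uniformly in $\epsilon$. Dominated convergence proves the claim.

\paragraph{Step 2: spreading mass along a normal.}
Let $J\subset(0,\infty)$ be a compact interval of positive length, and put $J^\pm=J\cup(-J)$. Let $Z\subset\R$ be compact and disjoint from $J^\pm$, and let $\ell>0$. We claim that there are $C$ and $R_0$ such that
\begin{equation}
    \int_{|\omega-c|\le\ell}\omega^2\,d\lambda_B\;\le\;C\,R^{2-2\alpha}\,\lambda_B(RJ^\pm)
    \label{eq:transfer}
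\end{equation}
for all $R\ge R_0$, all $c\in RZ$ and all bounded Borel $B\subset n^\perp$.

Take a smooth, non-zero $\eta\ge0$ supported in the interior of $J$, and define
\[
    \Phi(z)=\frac1{\ell-i(z-c)}+\frac1{\ell-i(z+c)},
    \qquad
    g(z)=\int\frac{\eta(s)}{s^2-z^2}\,ds .
\]
In the closed upper half-plane, $\re\Phi>0$ and $|\Phi|\le2/\ell$. By partial fractions $g$ is the Cauchy transform of a smooth, compactly supported density, so it extends continuously from the upper half-plane to $\R$. It is $O\big((1+|z|)^{-2}\big)$. On $\R\setminus J^\pm$ it is real and non-zero, because its integrand has a fixed sign. With the principal power, the function
\begin{equation}
    F(z)=-iz\,\Phi(z)^{\alpha}\,g(z/R)^M
\end{equation}
satisfies the hypotheses of Step 1, since each factor has the required symmetry.

For real $\omega\notin RJ^\pm$ the last factor is real, and therefore
\begin{equation}
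    \re F^2+\delta|F|^2=-\omega^2\,|\Phi|^{2\alpha}\,g(\omega/R)^{2M}\,\big[\cos(2\alpha\arg\Phi)-\cos\pi\alpha\big].
    \label{eq:sign}
\end{equation}
This is non-positive, because $|\arg\Phi|<\pi/2$.

If $|\omega-c|\le\ell$, then $\re\Phi\ge1/(2\ell)$. Hence $|\Phi|\ge1/(2\ell)$ and $|\arg\Phi|\le\arccos\frac14$, so the bracket in \eqref{eq:sign} is bounded below by a positive constant. For large $R$, the point $\omega/R$ lies in a fixed compact neighbourhood of $Z$ disjoint from $J^\pm$, on which $|g|$ is bounded below. Thus \eqref{eq:sign} is at most $-c_1\omega^2$ on this interval.

If $\omega\in RJ^\pm$, then $|\omega\pm c|\ge R\dist(Z,J^\pm)$, so $|\Phi|\le C/R$. It follows that $\re F^2+\delta|F|^2\le2|F|^2\le CR^{2-2\alpha}$ there. None of these constants depends on $c$ or $B$. Inserting the three estimates into \eqref{eq:oned} gives \eqref{eq:transfer}.

\paragraph{Step 3: the gain from an oblique mirror.}
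By (H3), some normal satisfies $\nu(p\cdot n_j\ne0)>0$. By (H2), we can relabel the normals so that this one is $n_1$ and each later one is oblique to an earlier one. Put $V_j=\operatorname{span}(n_1,\dots,n_j)$. For $j\ge2$, the vector $n_j$ is then neither in $V_{j-1}$ nor orthogonal to it. Fix $L>0$ with
\begin{equation}
    \int_{|p|\le L}(p\cdot n_1)^2\,d\nu>0,
    \label{eq:seed}
\end{equation}
and for $q\in V_j$ define
\[
    \Omega_j(q,\epsilon,R)=\big\{p:\ |p-Rq|\le\epsilon R,\ \dist(p,V_j)\le L\big\}.
\]

Let $j\ge2$ and $n=n_j$, and let $\kappa$ be the orthogonal projection onto $n^\perp$. Take $q\in V_{j-1}$ with $q\cdot n\ne0$, and $t>0$ with $t\ne|q\cdot n|$. Put $q_\pm=\kappa(q)\pm tn\in V_j$. We claim that for every sufficiently small $\epsilon>0$ there is a $C$ such that, for all large $R$,
\begin{equation}
    \nu\big(\Omega_{j-1}(q,\epsilon,R)\big)\le C\,R^{-2\alpha_j}\sum_\pm\nu\big(\Omega_j(q_\pm,2\epsilon,R)\big).
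    \label{eq:gain}
\end{equation}

For small $\epsilon$, the intervals $Z=[q\cdot n-\epsilon,\,q\cdot n+\epsilon]$ and $J=[t-\epsilon,\,t+\epsilon]$ avoid $0$, and $Z$ is disjoint from $J^\pm$. Write $\Omega=\Omega_{j-1}(q,\epsilon,R)$. Partition the compact set $\kappa(\Omega)$ into finitely many non-empty Borel cells $B$ of diameter at most $1$. For each cell choose a point $p_B=c_Bn+k_B\in\Omega$ with $k_B\in B$. Then $c_B\in RZ$.

If $p=\omega n+k\in\Omega$ and $k\in B$, then $(\omega-c_B)n=(p-p_B)-(k-k_B)$ lies within $2L+1$ of $V_{j-1}$. Hence
\[
    |\omega-c_B|\le\ell:=\frac{2L+1}{\dist(n,V_{j-1})}.
\]
We also have $|\omega|\ge(|q\cdot n|-\epsilon)R$ on $\Omega$. Applying \eqref{eq:transfer} to each cell and summing gives
\[
    (|q\cdot n|-\epsilon)^2R^2\,\nu(\Omega)\le C\,R^{2-2\alpha_j}\,\nu\big(\{\omega\in RJ^\pm,\ k\in\kappa(\Omega)\}\big).
\]
A point of the last set is within $2\epsilon R$ of $Rq_+$ or $Rq_-$. It is also within $L$ of $V_j$, since it differs from a point of $\Omega$ by a multiple of $n$. This proves \eqref{eq:gain}.

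\paragraph{Step 4: induction over the mirrors.}
Put $A_j=\alpha_1+\dots+\alpha_j$. We show that for every finite family $\mathcal H$ of proper linear subspaces of $V_j$, there is a finite set $Q\subset V_j$ that meets none of them and satisfies
\begin{equation}
    \liminf_{R\to\infty}\,R^{2-2A_j}\sum_{q\in Q}\nu\big(\Omega_j(q,\epsilon,R)\big)>0
    \qquad\text{for every }\epsilon>0 .
    \label{eq:induction}
\end{equation}

For $j=1$ take $Q=\{\pm n_1\}$. Apply \eqref{eq:transfer} with $Z=\{0\}$, $\ell=L$, $B=\{|k|\le L\}$ and $J=[1,1+\epsilon/2]$. The left side is a positive constant by \eqref{eq:seed}. For $R\ge2L/\epsilon$, the set measured on the right lies in $\Omega_1(n_1,\epsilon,R)\cup\Omega_1(-n_1,\epsilon,R)$, which gives \eqref{eq:induction}.

For $j\ge2$, let $\mathcal H'$ consist of $V_{j-1}\cap n_j^\perp$ together with the spaces $H\cap V_{j-1}$, for those $H\in\mathcal H$ that contain $n_j$. The first is a proper subspace of $V_{j-1}$ because $n_j$ is not orthogonal to $V_{j-1}$. The others are proper because $H\ne V_j$. Let $Q'$ be the set given by the induction hypothesis for $\mathcal H'$.

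For $q\in Q'$ we have $q\cdot n_j\ne0$, and the line $q+\R n_j$ lies in no $H\in\mathcal H$. It therefore meets each $H$ at most once, and we can choose $t$ in Step 3 so that both $q_+$ and $q_-$ avoid $\mathcal H$. Let $Q$ consist of all these points $q_\pm$. Summing \eqref{eq:gain} over $Q'$ proves \eqref{eq:induction} for small $\epsilon$, and hence for all $\epsilon$.

\paragraph{Step 5: assembly.}
Take $j=r$, let $\mathcal H$ consist of the zero subspace, and choose $\epsilon<\min_{q\in Q}|q|$. After rescaling $R$, \eqref{eq:induction} gives a $\Gamma>1$ such that
\[
    \nu\big(R\le|p|<\Gamma R\big)\ge c_2\,R^{2A_r-2}
\]
for all large $R$. The shells with $R=\Gamma^i$ are disjoint, so \eqref{eq:reg} implies that $\sum_i\Gamma^{2i(\sigma+A_r-1)}$ converges. Hence $A_r<1-\sigma$, which is \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iso}}

Fix a mirror and any $L>0$, and let $B=\{|k|\le L\}$. Let $\delta$ be either the full defect or the defect restricted to test functions with $\hat\varphi$ supported in $\{|k|<2L\}$. Suppose that $\delta=\cos\pi\alpha<1$. For this $B$, Steps 1 and 2 need only the restricted test functions, so \eqref{eq:transfer} holds in both cases.

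The measure $\nu$ is rotation invariant and is not concentrated at the origin. Every sphere about the origin meets the tube $\{|k|\le L\}$ in a set of positive area, so $\int_{|\omega|\le\ell}\omega^2\,d\lambda_B>0$ for some $\ell$. Taking $Z=\{0\}$ and $J=[1,2]$ in \eqref{eq:transfer} gives, for large $R$,
\[
    \nu(T_R)\ge c_1R^{2\alpha-2},\qquad T_R=\{R\le|\omega|\le2R,\ |k|\le L\}.
\]
For $R\ge2L$ the set $T_R$ lies in the shell $R\le|p|<3R$. It occupies a fraction at most $CR^{1-d}$ of each sphere in that shell. Rotation invariance therefore gives
\[
    \nu\big(R\le|p|<3R\big)\ge c_2R^{2\alpha+d-3}.
\]
Summing over $R=3^i$ as in Step 5 yields $2\sigma+2\alpha+d-3<0$, which is \eqref{eq:iso}. For $\sigma=0$ and $d\ge3$ this is impossible, so $\delta=1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Along lines normal to their mirrors, all three densities belong to one family of weights. We bound the defect of this family by approximating the weight with an analytic function, in the manner of~\cite{HS}, and rotating the contour.

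\paragraph{Step 1: a one-dimensional bound.}
Let $0\le\beta<\frac12$, $b>0$ and $c\in\R$. Take finitely many $a_j>0$ and $s_j\ge0$ with $\sum_js_j\le1-\beta$, and put
\begin{equation}
    W(\omega)=\big[(b^2+(\omega-c)^2)(b^2+(\omega+c)^2)\big]^{-\beta}\prod_j(\omega^2+a_j^2)^{-s_j}.
    \label{eq:W}
\end{equation}
We claim that if $F$ is the Fourier transform of a complex Schwartz function vanishing on $(-\infty,0]$, then
\begin{equation}
    \int_\R\overline{F(-\omega)}F(\omega)\,W(\omega)\,d\omega\;\ge\;-\sin(\pi\beta)\int_\R|F|^2\,W\,d\omega .
    \label{eq:upper}
\end{equation}
We may assume $\sum_js_j<1$. The remaining case follows by replacing $s_j$ with $(1-\epsilon)s_j$ and letting $\epsilon\to0$.

The function $G(z)=\overline{F(-\bar z)}F(z)$ is holomorphic in the upper half-plane, and is continuous and rapidly decreasing on its closure. It satisfies $G(iE)=|F(iE)|^2\ge0$ for $E\ge0$, and $G(-\omega)=\overline{G(\omega)}$ for real $\omega$. As $W$ is even, the left side of \eqref{eq:upper} equals $2\re\int_0^\infty GW\,d\omega$.

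In the open first quadrant, $z^2+a_j^2$ has positive imaginary part and $(b-iz)^2+c^2$ has negative imaginary part. With principal powers,
\[
    h(z)=\cos(\pi\beta)\,e^{-i\pi\beta}\,\big((b-iz)^2+c^2\big)^{-2\beta}\prod_j(z^2+a_j^2)^{-s_j}
\]
is therefore holomorphic there. It is bounded at infinity. It extends continuously to the boundary except at the points $ia_j$, where its singularities have order at most $\sum_js_j<1$.

On the positive real axis, $|h|=W\cos\pi\beta$ and $|\arg h|\le\pi\beta$. Hence
\begin{equation}
    |W-h|^2\le W^2\big(1+\cos^2\pi\beta-2\cos^2\pi\beta\big)=W^2\sin^2\pi\beta .
    \label{eq:approx}
\end{equation}
On the positive imaginary axis, $(b-iz)^2+c^2$ is positive and each $z^2+a_j^2$ has limiting argument $0$ or $\pi$. The argument of $h$ then lies in $[-\pi\beta-\pi\sum_js_j,\,-\pi\beta]\subset[-\pi,0]$, so $\im h\le0$. Rotating the contour gives
\[
    \re\int_0^\infty Gh\,d\omega=-\int_0^\infty G(iE)\,\im h(iE)\,dE\ge0 .
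\]
Combining this with \eqref{eq:approx},
\[
    2\re\int_0^\infty GW\,d\omega\ge-2\sin(\pi\beta)\int_0^\infty|F(\omega)||F(-\omega)|\,W\,d\omega\ge-\sin(\pi\beta)\int_\R|F|^2W\,d\omega .
\]

\paragraph{Step 2: upper bounds on the defects.}
Each density is symmetric under its stated mirrors. Suppose that, for every $k\in n^\perp$, the function $\omega\mapsto w(\omega n+k)$ is a positive multiple of a weight \eqref{eq:W} with the same $\beta$. Applying \eqref{eq:upper} to $F(\omega)=\hat\varphi(\omega n+k)$ and integrating over $k$ then gives $\delta(n)\le\sin\pi\beta=\cos\pi\alpha$. We check this in each case.

In (a), take $n=(e_i-e_j)/\sqrt2$. Then $k_i=k_j$, and $p_i,p_j=(c\pm\omega)/\sqrt2$ with $c=\sqrt2k_i$. The other coordinates do not depend on $\omega$. We obtain \eqref{eq:W} with $b^2=2$, $a_1^2=1+|k|^2$ and $s_1=1-\beta$.

In (b), for an axis mirror the two factors containing $p_1\pm p_2$ give the bracket in \eqref{eq:W}, with $\beta=\beta_1$. The other factors that depend on $\omega$ have exponents $s_1=1-\beta_1-\beta_2$ and $s_2=\beta_2$, whose sum is $1-\beta_1$. For a diagonal mirror the two factors containing $p_i^2$ give the bracket, with $\beta=\beta_2$. The other exponents are $1-\beta_1-\beta_2$ and $\beta_1$, whose sum is $1-\beta_2$.

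In (c), take $c=0$, $b^2=a_1^2=1+|k|^2$ and $s_1=1-\beta$.

\paragraph{Step 3: regularity.}
We estimate the mass of the shell $R\le|p|\le2R$ for $R\ge1$. In (a), some coordinate satisfies $|p_i|\ge R/\sqrt{d+1}$, and the other $d$ are linear coordinates on the hyperplane. Integrating each of those over $[-2R,2R]$ bounds the mass by
\[
    C\,R^{2\beta-2}\,R^{-2\beta}\,R^{d(1-2\beta)}=C\,R^{2d\alpha-2}.
\]
In (b), we have
\[
    w(p)\le|p|^{2\beta_1+2\beta_2-2}\,|p_1^2-p_2^2|^{-2\beta_1}\,|p_1p_2|^{-2\beta_2}.
\]
The right side is homogeneous of degree $-2-2\beta_1-2\beta_2$, and is integrable on the unit circle because $2\beta_i<1$. The mass is thus at most $CR^{2\alpha_1+2\alpha_2-2}$. In (c), it is at most $CR^{2\alpha+d-3}$. Summing over dyadic shells gives the stated regularities.

\paragraph{Step 4: the defects are exact.}
In (a), all the mirrors have the same defect $\cos\pi\alpha'$ by symmetry, and $\alpha'\ge\alpha$ by Step 2. Theorem~\ref{thm:main} gives $d\alpha'<1-\sigma$ for every $\sigma<1-d\alpha$, so $\alpha'=\alpha$. In (b), the same argument gives $\alpha_i'\ge\alpha_i$ and $\alpha_1'+\alpha_2'\le\alpha_1+\alpha_2$, so $\alpha_i'=\alpha_i$. In (c), we use Theorem~\ref{thm:iso} in place of Theorem~\ref{thm:main}. \hfill$\square$

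\section{Proof of Theorem~\ref{thm:bounded}}
\label{app:bounded}

\paragraph{Step 1: continuity is automatic.}
Let $\phi$ be a bounded Borel function and put $\xi(x)=\phi(f(x))$. Its two-point function is finite and translation invariant. By Fubini's theorem,
\[
    \E\big[(\xi(y)-\xi(0))^2\big]=\E\int_{[0,1]^d}\big(\xi(x+y)-\xi(x)\big)^2\,d^dx .
\]
For each draw the inner integral tends to zero as $y\to0$, by continuity of translations in $L^2_{\rm loc}$. By bounded convergence, $\xi$ is continuous in mean square. It is thus a stationary pointwise ensemble.

\paragraph{Step 2: a reflection-odd component gives maximal defect.}
Suppose that $\bar\delta(n)<1$. For a bounded Borel $\phi$, put $\psi=\phi-\phi\circ\tau_n$, so that $\psi\circ\tau_n=-\psi$. For $t>0$ the observable $u=\psi(f(tn))$ has $\Theta_nu=-\psi(f(-tn))$. Letting $t\to0$ in \eqref{eq:defect}, and using Step 1, gives
\[
    -\E\big[\psi(f(0))^2\big]\ge-\bar\delta(n)\,\E\big[\psi(f(0))^2\big].
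\]
Hence $\psi(f(0))=0$ almost surely. Taking $\phi$ to be the arctangent of each coordinate in turn, and using stationarity, we find $\tau_nf(x)=f(x)$ almost surely for each $x$.

\paragraph{Step 3: reduction to a scalar.}
If some $\bar\delta(n_j)=1$, the first assertion holds. Otherwise Step 2 applies to every $n_j$. Suppose that $f(v)\ne f(0)$ with positive probability for some $v\in V$. Then for some coordinate $i$, the pointwise ensemble $\xi=\arctan f^i$ is not constant along $V$. Its finite linear combinations are of the form \eqref{eq:bounded}, and by Step 2 they reflect as those of a scalar. Its defects are therefore at most $\bar\delta(n_j)$. Theorem~\ref{thm:main} with $\sigma=0$ gives $\sum_j\arccos\bar\delta(n_j)<\pi$, and so $\max_j\bar\delta(n_j)>\cos(\pi/r)$.

Finally, suppose that $x\mapsto D(O)f(O^{-1}x)$ has the same law as $f$ for every $O\in O(d)$. Then $\bar\delta(n)$ does not depend on $n$. If it is below one, Step 2 applies to every mirror. Reflections generate $O(d)$, so $D(O)f(x)=f(x)$ almost surely for each $O$ and $x$. Each $\arctan f^i$ is then a pointwise ensemble with a Euclidean-invariant two-point function and defect below one. For $d\ge3$, Theorem~\ref{thm:iso} forces it to be constant. \hfill$\square$

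\end{document}
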